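\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Three thresholds for recovering the embedding dimension\\ from noisy distances with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How thin can a configuration of $n$ points be if its dimension is to be recovered from $m$ random noisy distances, when $k$ pairs carry positive outliers? Existing guarantees require every nonzero eigenvalue of the centered Gram matrix to exceed the spectral noise level $n\sqrt{n/m}$. We show that the true limit depends on how many eigenvalues are small. Fix the noise level, let the dimension be at most $R$, and let all but $t$ of the nonzero eigenvalues be at least $a$. The critical size of the smallest one is then $n\sqrt{R/m}+k/a$ for $t=1$, $nm^{-1/4}+\sqrt k$ for $t=2$, and $n\sqrt{n/m}+\sqrt k$ for every $t\ge3$. Polynomial-time estimators attain these rates without incoherence assumptions. We construct examples that give matching lower bounds, with no logarithmic gap, for $R\ge2$ when $t=1$ and for $R\ge11$ in general. In particular, one thin direction can be counted at an eigenvalue $\sqrt n$ times smaller than previously required, even though the coordinates along it cannot be estimated.
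\end{abstract}

\section{Introduction}\label{sec:intro}

A table of measured distances seldom comes with the dimension of the space that produced it. In sensor localization one may have to decide whether a network is planar, and in multidimensional scaling one has to decide how many coordinates to keep. The measurements are usually incomplete and noisy, and some are inflated by positive outliers such as non-line-of-sight errors. The embedding dimension $r$ is the number of nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of the centered Gram matrix of the $n$ points, and $(\lambda_j/n)^{1/2}$ is their root mean square width along the $j$-th principal axis. We ask how small $\lambda_r$ may be.

Zhang, Zhao and Ding \cite{ZZD} studied a convex Euclidean distance matrix (EDM) model for $m$ sampled distances and $k$ outliers, extending the outlier-free analysis of \cite{DQ}. Their Theorem 2 and Remark 1 guarantee recovery of $r$ when $\lambda_r$ exceeds their bound on the estimation error. For bounded distances and a fixed noise level, this requires
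\begin{equation}\label{eq:old}
\lambda_r\ \gtrsim\ n\sqrt{\frac{rn\log n}{m}}+\frac{n^2\log n}{m}\sqrt k .
\end{equation}
Other error bounds for EDM estimation \cite{ZWY} or robust matrix completion \cite{KLT} can be used in the same way.

Spectral methods do somewhat better. Without outliers, they detect the eigenvalues of an incoherent matrix down to the order $n\sqrt{n/m}$ \cite{KMO}, and Bordenave, Coste and Nadakuditi \cite{BCN} give precise thresholds of this kind for very sparse samples. Eigenvalue thresholds also govern classical scaling when the noise acts on the points; see \cite{PG} and the survey \cite{ZZCS}. To our knowledge, every available guarantee for exact recovery of the dimension from sampled noisy distances needs $\lambda_r$ to be at least of this spectral order.

We determine how far \eqref{eq:old} can be improved, and find that the spectral order is not always the limit. Fix a level $a$ that is a large constant multiple of $n\sqrt{n/m}+\sqrt k$ or more, and call a principal direction \emph{thin} if its eigenvalue lies in $(0,a)$. Over configurations of dimension at most $R$ with at most $t$ thin directions, the critical order of $\lambda_r$ is
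\begin{equation}\label{eq:beta}
\beta_1=n\sqrt{\frac Rm}+\frac ka,\qquad
\beta_2=\frac{n}{m^{1/4}}+\sqrt k,\qquad
\beta_t=n\sqrt{\frac nm}+\sqrt k\quad(t\ge3).
\end{equation}
The upper bounds hold for all $R$. The lower bounds hold for $R\ge2$, $R\ge10$ and $R\ge11$, respectively. For example, let $R$ be fixed, $k=0$ and $m=n\log^2n$. Condition \eqref{eq:old} asks for width $(\log n)^{-1/4}$. Yet one thin direction can be counted at width about $n^{-1/4}$, and two at width about $n^{-1/8}$. With three, nothing below the spectral order is possible.

The gain comes from the EDM constraints themselves. Since an EDM has zero diagonal, the trace of the Gram matrix is proportional to the mean squared distance and is easy to estimate. Since the Gram matrix is positive semidefinite, a thin direction is present exactly when this trace exceeds the sum of the large eigenvalues. A related identity appears in ordinal embedding \cite{JJN}. The difficulty is to estimate that sum $\sqrt n$ times more accurately than the matrix. Chen, Cheng and Fan \cite{CCF} obtained such accuracy for eigenvalues of incoherent low-rank matrices under asymmetric noise, up to logarithmic factors, and Khetan and Oh \cite{KO} estimated Schatten norms from sampled entries. We need a bound that is free of logarithms, incoherence and condition numbers, and that has the right dependence on the rank.

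For this we estimate a Taylor polynomial without bias, which is a classical method; see Koltchinskii and Li \cite{KL} and the references there. Our polynomial has degree of order $\log n$. We evaluate the estimator by polarization over blocks of data, in the spirit of color coding \cite{AYZ}, and bound its variance with the complex Gaussian norm of Bargmann \cite{Barg}. The lower bounds use the second moment method as it is used for block models \cite{BMNN}. The last of them rests on a hexagon and a triangular antiprism that show the same distances from every vertex. This is a Euclidean form of the familiar pair consisting of a six-cycle and two triangles. Point clouds with such ambiguities have been studied in connection with graph neural networks \cite{PC}.

Section \ref{sec:model} describes the model. Section \ref{sec:bounds} proves error bounds for the part of the spectrum below the level $a$, and Section \ref{sec:recovery} uses them to recover the dimension. Section \ref{sec:examples} contains the examples and the lower bounds. Section \ref{sec:conclusions} lists what remains open.

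We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The eigenvalues $\lambda_j(X)$ of a symmetric matrix are listed in non-increasing order.
\item $\one$ is the all-ones vector, $e_i$ is the $i$-th coordinate vector, $J=I-\one\one^T/n$ and $N=n(n-1)/2$.
\item $\TV$ is the total variation distance and $\chi^2$ is the chi-squared divergence.
\item $C$ and $c$ are positive absolute constants, and $c_\eta>0$ depends only on the noise level $\eta$. Their values may change from line to line.
\item Running times count arithmetic operations and symmetric eigendecompositions.
\end{itemize}

\section{The distance model with outliers}\label{sec:model}

An \emph{instance} consists of points $p_1,\dots,p_n$ in a Euclidean space and outlier errors $\bar s_{ij}=\bar s_{ji}\ge0$, with $\bar s_{ii}=0$. At most $k$ pairs $i<j$ have $\bar s_{ij}\ne0$. As in \cite{ZZD}, distances and outliers are bounded, and we choose the unit so that
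\[
\delta_{ij}:=\|p_i-p_j\|+\bar s_{ij}\le1 .
\]
The data are $m$ independent \emph{measurements}. Each consists of a uniformly random pair $\{i,j\}$ and the number
\begin{equation}\label{eq:model}
y=\delta_{ij}+\eta\xi,\qquad \xi\sim\mathcal N(0,1),
\end{equation}
with fresh noise $\xi$. This is the sampling model of \cite[Section 3]{ZZD}, with the uniform design and Gaussian noise used in its experiments. The level $\eta\in(0,1]$ is known, except in Proposition \ref{prop:unknown}. For convenience, $m$ is even.

Let $\overline D=(\|p_i-p_j\|^2)$, $M=(\delta_{ij}^2)$ and $\overline S=M-\overline D$, and put
\[
B=-\tfrac12J\overline DJ,\qquad A=-\tfrac12JMJ,\qquad \lambda_j=\lambda_j(B),\qquad \sigma=\frac n{\sqrt m}.
\]
The matrix $B$ is the Gram matrix of the centered points $p_i-\bar p$, and its rank $r$ is the embedding dimension. Its nonzero eigenvalues are those of the \emph{scatter matrix} $\sum_i(p_i-\bar p)(p_i-\bar p)^T$. The matrix $\overline S$ has at most $2k$ nonzero entries, all in $[0,1]$. Therefore
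\begin{equation}\label{eq:basic}
B_{ii}\le1,\qquad \|B\|\le\tr B\le n/2,\qquad \|A-B\|\le\sqrt k .
\end{equation}

\begin{definition}
The class $\mathcal M_t(a,b)$ consists of the instances with $1\le r\le R$ and $\lambda_r\ge b$ for which at most $t$ of $\lambda_1,\dots,\lambda_r$ are smaller than $a$.
\end{definition}

Estimators may depend on the parameters of the class, but not on $r$. The class $\mathcal M_R(a,b)$ restricts only the smallest nonzero eigenvalue, as \eqref{eq:old} does. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $R\ge2$, $m\le n^2$ and, for a sufficiently large absolute constant $C_*$,
\[
C_*\big(\sigma\sqrt n+\sqrt k\big)\le a\le\frac n{32R}.
\]
\end{assumption}

The upper bound on $a$ leaves room for $R$ eigenvalues of size $a$, in view of \eqref{eq:basic}. No constant $C$ below depends on $C_*$. In terms of $\sigma$, the rates \eqref{eq:beta} are $\beta_1=\sigma\sqrt R+k/a$, $\beta_2=\sqrt{n\sigma}+\sqrt k$ and $\beta_3=\sigma\sqrt n+\sqrt k$. Assumption \ref{ass} gives
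\begin{equation}\label{eq:conseq}
\sigma\ge1,\qquad R\sigma\le\frac{\sqrt n}{32C_*},\qquad \beta_1\le\beta_2\le\beta_3\le\frac a{C_*}.
\end{equation}
In particular, $n$ and $m/n$ exceed a large constant. We do not need $m\gtrsim n\log n$.

\section{Error bounds for the residual spectrum}\label{sec:bounds}

For an integer $0\le q<n$, define
\[
\tau_1=\sum_{j>q}\lambda_j,\qquad \tau_2=\Big(\sum_{j>q}\lambda_j^2\Big)^{1/2}.
\]
In this section we estimate both quantities for a value of $q$ chosen from the data. We begin with the effect of the outliers.

\begin{lemma}\label{lem:outlier}
Let $g=\lambda_q-\lambda_{q+1}>0$ if $q\ge1$, and let $g=n$ if $q=0$. Then
\[
\Big|\sum_{j>q}\lambda_j(A)-\tau_1\Big|\le\frac{3k}g,\qquad
\Big|\Big(\sum_{j>q}\lambda_j(A)^2\Big)^{1/2}-\tau_2\Big|\le\sqrt k .
\]
\end{lemma}

\begin{proof}
The second bound follows from the Hoffman--Wielandt inequality and \eqref{eq:basic}. Put $E=A-B$. Then $\tr E=\one^T\overline S\one/(2n)\in[0,k/n]$, which settles the first bound for $q=0$.

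For $q\ge1$, let $P$ and $P'$ be the orthogonal projectors onto $q$ leading eigenvectors of $B$ and of $A$. Since $0\preceq P\preceq B/\lambda_q$, every entry of $P$ has modulus at most $1/\lambda_q$. Also $JPJ=P$. Hence $|\langle P,E\rangle|=\frac12|\langle P,\overline S\rangle|\le k/\lambda_q$. Writing $P'$ in an eigenbasis of $B$ gives the curvature inequality (cf.\ \cite{VCLR})
\[
\langle P-P',B\rangle\ge g\,(q-\langle P,P'\rangle)=\tfrac g2\|P-P'\|^2 .
\]
It follows that
\[
0\le\langle P'-P,A\rangle\le\|P'-P\|\,\|E\|-\tfrac g2\|P'-P\|^2\le\frac k{2g}.
\]
The difference to be bounded equals $\tr E-\langle P,E\rangle-\langle P'-P,A\rangle$, and $g\le\lambda_q\le n$.
\end{proof}

Next we construct an initial estimator. We use the following consequence of \cite[Theorem 2.1]{LLV}. Let $W$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probability at most $d/n$. With probability at least $1-1/n$, whenever deleting all edges at some set of at most $10n/d$ vertices leaves maximum degree at most $6d$, the resulting adjacency matrix $W'$ satisfies
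\begin{equation}\label{eq:LLV}
\|W'-\E W\|_2\le C\sqrt d .
\end{equation}

\begin{proposition}\label{prop:pilot}
From the first $m/2$ measurements, and without knowing $\eta$, one can compute in randomized polynomial time a symmetric matrix $A_0$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:pilot}
\max\{\|A_0-A\|_2,\ \|A_0-B\|_2\}\le\varepsilon:=C\beta_3 .
\end{equation}
\end{proposition}

\begin{proof}
Draw a Poisson variable $m_0$ of mean $m/4$ and use the first $m_0$ measurements. The event $m_0>m/2$ has probability at most $4/m$. We count it as a failure and carry out the analysis with an infinite supply of measurements. The pairs are then hit independently, each with probability $\alpha=1-e^{-m/(4N)}\ge1/(4\sigma^2)$. For a pair that is hit, let $w_{ij}$ be the square of its first measurement. Given that it is hit, $\E w_{ij}=M_{ij}+\eta^2$ and $\E w_{ij}^4\le C$.

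Let $l_*$ be the largest integer with $16^{l_*}\le n\alpha$. Put $I_0=[0,1]$ and $I_l=(2^{l-1},2^l]$ for $l\ge1$. For $0\le l\le l_*$, form a graph $W_l$ by including each hit pair with $w_{ij}\in I_l$ independently with probability $2^{-l}w_{ij}$. By Markov's inequality, its edge probabilities are at most $d_l/n$, where $d_l=C_1n\alpha16^{-l}\ge C_1$ and $C_1\ge16$ is an absolute constant.

Obtain $W_l'$ by deleting all edges at vertices of degree above $6d_l$. By Chernoff's bound, a given vertex has such a degree with probability at most $2^{-6d_l}$. So there are more than $10n/d_l$ such vertices with probability at most $d_l2^{-6d_l}/10$. Summing over $l$, we see that \eqref{eq:LLV} holds for all the graphs, except with probability $0.001+(l_*+1)/n$.

Put $M_0=\alpha^{-1}\sum_l2^lW_l'$. The off-diagonal entries of $\alpha^{-1}\sum_l2^l\E W_l$ are the means of $w_{ij}1\{w_{ij}\le2^{l_*}\}$, which are within $C8^{-l_*}$ of $M_{ij}+\eta^2$. Thus
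\[
\|M_0-M-\eta^2(\one\one^T-I)\|_2\le\frac C\alpha\sum_l2^l\sqrt{d_l}+Cn(n\alpha)^{-3/4}\le C\sqrt{n/\alpha}\le C\sigma\sqrt n .
\]
So $A_0=-\frac12JM_0J$ is within $C\sigma\sqrt n$ of $A+\frac{\eta^2}2J$. Now use \eqref{eq:basic}.
\end{proof}

We take $C_*$ so large that $\varepsilon\le a/2048$. The next lemma gives an unbiased estimator of a polynomial. Its variance bound involves only the first derivative, and the constant does not grow with the degree.

\begin{lemma}\label{lem:polar}
Let $X_1,\dots,X_L\in\R^{n\times n}$ be i.i.d.\ with mean $A$, and suppose that $\Var\langle H,X_1\rangle\le L\omega^2\|H\|^2$ for all $H$. For a real polynomial $f$ of degree at most $L$ in the matrix entries, put
\begin{equation}\label{eq:polar}
\widehat f=\sum_{\emptyset\ne T\subseteq\{1,\dots,L\}}\frac{(-1)^{L-|T|}|T|^L}{L!}\,f\Big(\frac1{|T|}\sum_{l\in T}X_l\Big).
\end{equation}
Then $\E\widehat f=f(A)$ and
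\[
\Var\widehat f\le e\omega^2\,\E\|\nabla f(A+Z)\|^2,
\]
where $Z$ has independent circularly symmetric complex Gaussian entries with $\E|Z_{ij}|^2=e\omega^2$.
\end{lemma}

\begin{proof}
Write $f(A+H)=\sum_{j=0}^Lf_j[H,\dots,H]$ with symmetric tensors $f_j$, and let $Y_l=X_l-A$. Then
\[
|T|^Lf\Big(\frac1{|T|}\sum_{l\in T}X_l\Big)=\sum_{(l_1,\dots,l_L)\in T^L}\ \sum_{j=0}^Lf_j[Y_{l_1},\dots,Y_{l_j}].
\]
The alternating sum over $T$ retains exactly the tuples that are permutations. Hence
\[
\widehat f=f(A)+\sum_{j=1}^L\binom Lj^{-1}\sum_{l_1<\dots<l_j}f_j[Y_{l_1},\dots,Y_{l_j}].
\]
The summands are centered and pairwise uncorrelated, and $\E f_j[Y_1,\dots,Y_j]^2\le(L\omega^2)^j\|f_j\|^2$. Since $L(L-1)\cdots(L-j+1)\ge(L!)^{j/L}\ge(L/e)^j$, we obtain
\[
\Var\widehat f\le\sum_{j\ge1}\binom Lj^{-1}(L\omega^2)^j\|f_j\|^2\le\sum_{j\ge1}j!\,(e\omega^2)^j\|f_j\|^2 .
\]
Distinct monomials in the entries of $Z$ are orthogonal, and $\E|Z_{11}|^{2j}=j!(e\omega^2)^j$. This gives
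\[
\E\|\nabla f(A+Z)\|^2=\sum_{j\ge1}j\cdot j!\,(e\omega^2)^{j-1}\|f_j\|^2,
\]
and the two sums can be compared term by term.
\end{proof}

Call a level $\gamma\in\{a/2,\ a/16,\ a/128\}$ \emph{admissible} if $A_0$ has no eigenvalue in $(\gamma/8,\gamma)$. When there is one, fix the largest, and let $q$ be the number of eigenvalues of $A_0$ that are at least $\gamma$. Under \eqref{eq:pilot} we have $\varepsilon\le\gamma/16$. The remaining eigenvalues of $A_0$ then lie in $[-\gamma/8,\gamma/8]$, and Weyl's inequality gives
\begin{equation}\label{eq:gap}
\lambda_{q+1}\le\gamma/4,\qquad \lambda_q\ge3\gamma/4\quad\text{if }q\ge1 .
\end{equation}

\begin{proposition}\label{prop:top}
Condition on $A_0$. Suppose that \eqref{eq:pilot} holds and that an admissible level exists. From the last $m/2$ measurements one can compute in polynomial time $\widehat\Phi_1$ and $\widehat\Phi_2$ with
\[
\E\Big(\widehat\Phi_1-\sum_{j\le q}\lambda_j(A)\Big)^2\le Cq\sigma^2,\qquad
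\E\Big(\widehat\Phi_2-\sum_{j\le q}\lambda_j(A)^2\Big)^2\le Cn^2\sigma^2 .
\]
\end{proposition}

\begin{proof}
We may assume $q\ge1$.

\textbf{Step 1: holomorphic extension.} Let $\mathcal B=\{X\in\mathbb C^{n\times n}:\|X-A_0\|_2\le\gamma/4\}$. The circle $|\zeta|=\gamma/2$ is at distance at least $3\gamma/8$ from the spectrum of the symmetric matrix $A_0$. So $\|(\zeta I-X)^{-1}\|_2\le8/\gamma$ on this circle for all $X\in\mathcal B$. The Riesz projector
\[
P(X)=I-\frac1{2\pi\mathrm i}\oint_{|\zeta|=\gamma/2}(\zeta I-X)^{-1}\,d\zeta
\]
is therefore holomorphic near $\mathcal B$, with $\|P(X)\|_2\le5$. It commutes with $X$, and it has rank $q$ by continuity.

For $\nu=1,2$, let $\Phi_\nu(X)=\tr(X^\nu P(X))$. This function is real on real matrices, and $\Phi_\nu(A)=\sum_{j\le q}\lambda_j(A)^\nu$. Differentiating $P^2=P$ gives $dP=P\,dP\,(I-P)+(I-P)\,dP\,P$, so $\tr(X^\nu dP)=0$. Hence $\nabla\Phi_\nu(X)=\nu(X^{\nu-1}P(X))^T$. On $\mathcal B$ we have $\|X-B\|_2\le3\gamma/8\le\lambda_q/2$, and also $\lambda_q\sqrt q\le\|B\|$. Consequently
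\[
\|\nabla\Phi_1\|\le G_1:=5\sqrt q,\qquad
\|\nabla\Phi_2\|\le10\|B\|+10\sqrt q\,\|X-B\|_2\le15\|B\|\le G_2:=8n .
\]
Fix $\nu$ and expand $\nabla\Phi_\nu(A_0+H)=\sum_{j\ge0}g_j(H)$ into homogeneous polynomials. Cauchy's estimate gives, for every complex $H$,
\begin{equation}\label{eq:cauchy}
\|g_j(H)\|\le G_\nu\,(4\|H\|_2/\gamma)^j .
\end{equation}

\textbf{Step 2: truncation.} Let $L=\lceil2\log_2n\rceil$, and let $f$ be the Taylor polynomial of $\Phi_\nu$ at $A_0$ of degree $L$. For $H=A-A_0$ we have $4\|H\|_2/\gamma\le1/2$ and $\|H\|\le n^{3/2}$. So
\[
|\Phi_\nu(A)-f(A)|\le\|H\|\sum_{j\ge L}\|g_j(H)\|\le2G_\nu n^{-1/2}\le G_\nu\sigma .
\]

\textbf{Step 3: estimation.} To a measurement $(\{i,j\},y)$ attach the matrix
\[
X=-\tfrac N2\,(y^2-\eta^2)\,J(e_ie_j^T+e_je_i^T)J .
\]
Given the pair, $y^2-\eta^2$ has mean $M_{ij}$ and second moment at most $7$. Thus $\E X=A$ and $\Var\langle H,X\rangle\le\frac72N\|JHJ\|^2\le2n^2\|H\|^2$. Let $X_1,\dots,X_L$ be the averages of these matrices over $L$ disjoint blocks of $\lfloor m/(2L)\rfloor\ge m/(4L)$ measurements. Lemma \ref{lem:polar} applies with $\omega^2=8\sigma^2$, and we set $\widehat\Phi_\nu=\widehat f$.

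The standard tail bound for Gaussian matrices \cite[Theorem 4.4.5]{Ver} gives $(\E\|Z\|_2^{2j})^{1/(2j)}\le C\sigma(\sqrt n+\sqrt j)$. For $1\le j\le L$ this is at most $\gamma/16$, because $C_*$ is large. Also $\|A-A_0\|_2\le\gamma/16$. Since $\nabla f(A_0+H)=\sum_{j<L}g_j(H)$, Minkowski's inequality and \eqref{eq:cauchy} yield
\[
\big(\E\|\nabla f(A+Z)\|^2\big)^{1/2}\le G_\nu\sum_{j<L}2^{-j}\le2G_\nu .
\]
Hence $\Var\widehat\Phi_\nu\le CG_\nu^2\sigma^2$. Together with Step 2, this proves both bounds.

Finally, \eqref{eq:polar} requires fewer than $2^L\le2n^2$ evaluations of $f$. Each requires the first $L+1$ Taylor coefficients of $x\mapsto P(A_0+xH)$. In an eigenbasis of $A_0$ these are found recursively: $XP=PX$ determines the two off-diagonal blocks, and $P^2=P$ determines the two diagonal blocks. The total time is polynomial.
\end{proof}

It remains to estimate the sums over the whole spectrum. This is where the zero diagonal of $M$ is used.

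\begin{proposition}\label{prop:total}
There are polynomial-time unbiased estimators $\widehat T_1$ of $\tr A$ and $\widehat T_2$ of $\|A\|^2$ with $\Var\widehat T_1\le C\sigma^2$ and $\Var\widehat T_2\le Cn^2\sigma^2$.
\end{proposition}

\begin{proof}
Since $M$ has zero diagonal,
\[
\tr A=\frac{\one^TM\one}{2n}=\frac Nn\,\E(y^2-\eta^2),\qquad \|M\|^2=2N\,\E(y^4-6\eta^2y^2+3\eta^4).
\]
Sample means estimate these with variances at most $Cn^2/m=C\sigma^2$ and $Cn^4/m=Cn^2\sigma^2$. Next,
\begin{equation}\label{eq:frob}
4\|A\|^2=\|M\|^2-z^TKz,\qquad\text{where } z=M\one,\quad K=\tfrac2nI-\tfrac1{n^2}\one\one^T .
\end{equation}
Average $N(y^2-\eta^2)(e_i+e_j)$ over each half of the sample. This gives independent unbiased estimators $\hat z,\hat z'$ of $z$, with covariance at most $14n\sigma^2I$. We have $\|K\|_2\le2/n$, so $\|Kz\|^2\le4n$ and $\|K\|^2\le4/n$. Thus $\hat z^TK\hat z'$ is unbiased for $z^TKz$, with variance at most
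\[
28n\sigma^2\|Kz\|^2+(14n\sigma^2)^2\|K\|^2\le C(n^2\sigma^2+n\sigma^4)\le Cn^2\sigma^2 .\qedhere
\]
\end{proof}

When an admissible level exists, define
\[
\hat\tau_1=\widehat T_1-\widehat\Phi_1,\qquad \hat\tau_2=\max\{\widehat T_2-\widehat\Phi_2,\,0\}^{1/2}.
\]

\begin{theorem}\label{thm:error}
For every instance, the following holds with probability at least $0.9$. The bound \eqref{eq:pilot} is valid and, if an admissible level exists,
\[
|\hat\tau_1-\tau_1|\le C\Big(\sigma\sqrt{q+1}+\frac ka\Big),\qquad
|\hat\tau_2-\tau_2|\le C\big(\sqrt{n\sigma}+\sqrt k\big).
\]
\end{theorem}

\begin{proof}
Use Proposition \ref{prop:pilot}, and apply Markov's inequality at level $0.01$ to each of the four squared errors in Propositions \ref{prop:top} and \ref{prop:total}. Then $\hat\tau_1$ is within $C\sigma\sqrt{q+1}$ of $\sum_{j>q}\lambda_j(A)$, and $\hat\tau_2^2$ is within $Cn\sigma$ of $\sum_{j>q}\lambda_j(A)^2$. Now apply $|\sqrt x-\sqrt{x'}|\le|x-x'|^{1/2}$ and Lemma \ref{lem:outlier}, in which $g\ge a/256$ by \eqref{eq:gap}.
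\end{proof}

\section{Recovery of the embedding dimension}\label{sec:recovery}

The quantity $\tau_1$ tells us whether any nonzero eigenvalue remains after the first $q$. The difference $\tau_1-\tau_2$ tells us whether more than one remains.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, let $t\ge1$, and let $b\ge C\beta_t$ for a sufficiently large absolute constant $C$. There is a randomized polynomial-time estimator $\hat r$ such that $\Pr(\hat r=r)\ge0.9$ for every instance in $\mathcal M_t(a,b)$.
\end{theorem}

\begin{proof}
We work on the event of Theorem \ref{thm:error}. If $t\ge3$, then $\varepsilon<b/2$, so exactly $r$ eigenvalues of $A_0$ exceed $b/2$. Their number is our estimator.

Let $t\le2$. If $\lambda_j=0$ then $\lambda_j(A_0)\le a/1024$, and if $\lambda_j\ge a$ then $\lambda_j(A_0)\ge a/2$. So at most two eigenvalues of $A_0$ lie in $(a/1024,a/2)$. One of the three disjoint intervals $(\gamma/8,\gamma)$ is therefore free of them, and an admissible level exists. The number $q$ counts every eigenvalue $\lambda_j\ge a$ and no zero eigenvalue. Hence $0\le r-q\le t$, and $q\le R$.

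By Theorem \ref{thm:error} and \eqref{eq:conseq}, $|\hat\tau_1-\tau_1|\le b/10$. We have $\tau_1=0$ if $r=q$, and $\tau_1\ge b$ otherwise. So we return $q$ if $\hat\tau_1<b/2$. If this test fails and $t=1$, we return $q+1$.

If $t=2$, we also have $|\hat\tau_2-\tau_2|\le b/10$. When $r=q+1$, $\tau_1-\tau_2=0$. When $r=q+2$, $\tau_1-\tau_2\ge(2-\sqrt2)b$, because $x+x'-(x^2+x'^2)^{1/2}$ increases in both variables. So we return $q+1$ if $\hat\tau_1-\hat\tau_2<b/4$, and $q+2$ otherwise.
\end{proof}

\begin{remark}
A majority vote over $C\log n$ disjoint subsamples raises the success probability to $1-1/n$, with $m$ replaced by $m/(C\log n)$ in the hypotheses. At this confidence, which is comparable to that of \cite{ZZD}, the sampling term for $t=1$ is $n\sqrt{R\log n/m}$. For $r$ of order $R$, it is $\sqrt n$ times smaller than the one in \eqref{eq:old}. For $t\ne2$, the proof uses only $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^8\le C$.
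\end{remark}

Noise raises every expected squared distance by $\eta^2$, which resembles the effect of a thin direction. One might therefore suspect that the gain for $t=1$ depends on knowing $\eta$ exactly. For configurations that are well spread, it does not.

\begin{proposition}\label{prop:unknown}
Suppose that $\eta\in(0,1]$ in \eqref{eq:model} is unknown. Let $0<\kappa\le1$, $a\le c\kappa n$ and $b\ge C(\beta_1+\sigma/\kappa)$. Then the conclusion of Theorem \ref{thm:upper} holds for the instances in $\mathcal M_1(a,b)$ with $\tr B\ge\kappa n$.
\end{proposition}

\begin{proof}
The matrix $A_0$ and the number $q$ do not use $\eta$. Run the other constructions with $y^2$ in place of $y^2-\eta^2$. This replaces $M$ by $M^+=M+\eta^2(\one\one^T-I)$, $A$ by $A^+=A+\frac{\eta^2}2J$ and $z$ by $z^+=M^+\one$, and changes only the constants in the proofs. We obtain estimates of
\[
\Phi_1(A^+)=\Phi_1(A)+q\eta^2/2,\qquad \Phi_2(A^+),\qquad (z^+)^TKz^+,\qquad \E y^2,\qquad \E y^4 .
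\]
With probability at least $0.9$, \eqref{eq:pilot} holds and their errors are at most $C\sigma\sqrt q$, $Cn\sigma$, $Cn\sigma$, $C\sigma/n$ and $C\sigma/n$.

The Hoffman--Wielandt inequality gives $0\le\|A^+\|^2-\Phi_2(A^+)\le3(\tau_1^2+k+n)$. So \eqref{eq:frob}, applied to $M^+$, yields an estimate of $\|M^+\|^2$ with error at most $C\Delta$, where $\Delta=n\sigma+k+\tau_1^2$.

Let $\mu=N^{-1}\sum_{i<j}M_{ij}$, so that $\mu\ge2\kappa$ and $\E y^2=\mu+\eta^2$. Given the pair, $y^2$ has variance $4\eta^2M_{ij}+2\eta^4$. Hence
\[
\mu^2=(\E y^2)^2-\tfrac12\E y^4+\frac{\|M^+\|^2}{4N}.
\]
Substitute the estimates and take the square root of the positive part. This gives $\hat\mu$, and subtracting $\hat\mu$ from the estimate of $\E y^2$ gives $\hat\eta^2$. Both have error at most $C\Delta/(\kappa n^2)$.

Now set $\hat\tau_1=\frac Nn\hat\mu-\widehat\Phi_1+q\hat\eta^2/2$. By Lemma \ref{lem:outlier}, its error is at most
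\[
C\Big(\beta_1+\frac\sigma\kappa+\frac{\tau_1^2}{\kappa n}\Big)\le\frac{b+\tau_1}{10},
\]
where we used $\tau_1<a\le c\kappa n$. Comparing $\hat\tau_1$ with $b/2$ again decides between $r=q$ and $r=q+1$.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}

Four examples show that no term in \eqref{eq:beta} can be reduced. Each uses Le Cam's argument in the following form. Suppose that two priors on instances give mass at least $0.99$ to the members of $\mathcal M_t(a,b)$ of dimension $r'$ and $r'+1$, respectively. If the two laws of the data are within $0.1$ in total variation, then every estimator errs with probability at least $(1-0.1-0.02)/2>0.4$ on some member of the class. We then say that recovery is \emph{impossible}. Impossibility persists when $b$ decreases or $t$ increases.

\medskip
\noindent\textbf{Example 1 (outliers that unfold a line).} Let $u\ge w\ge1$ be integers with $uw\le k$ and $u+w\le n/2$. In the first instance, place $u$ points at $e_1/2$, $w$ points at $e_2/2$ and the rest at the origin, with no outliers. In the second, move the $w$ points to $e_1/2$, and put the outlier $1/\sqrt2$ on the $uw$ pairs between the two groups. All $\delta_{ij}$ agree, so the data have the same law.

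The second instance has dimension one and $\lambda_1\ge u/8$. By the Cauchy--Schwarz inequality, the scatter matrix of the first satisfies
\[
\tfrac14\Big(\Diag(u,w)-\tfrac1n(u,w)^T(u,w)\Big)\succeq\tfrac18\Diag(u,w).
\]
If $k\ge9a$, take $u=\lceil8a\rceil$ and $w=\lfloor k/u\rfloor\ge k/(18a)$. This shows that recovery is impossible for $t=1$ and $b=k/(144a)$. If $k\ge1$, taking $u=w=\lfloor\sqrt k\rfloor$ shows that it is impossible for $t\ge2$ and $b=\sqrt k/16$. In both cases Assumption \ref{ass} gives $w\le u\le n/4$.

\medskip
The other examples have no outliers. They attach small random patterns to a fixed base configuration. With $u_j=(\cos\frac{\pi j}3,\sin\frac{\pi j}3)$, the patterns are
\[
V_1=\{-1,1\},\qquad V_2=\{u_j:0\le j\le5\},\qquad V_3=\Big\{\Big(\tfrac1{\sqrt3}u_j,\ (-1)^j\sqrt{\tfrac23}\Big):0\le j\le5\Big\}.
\]
Thus $V_2$ is a regular hexagon and $V_3$ is a triangular antiprism. Each $V_t$ consists of unit vectors in $\R^t$ and has mean zero. The covariances $\Sigma_t$ are $1$, $\frac12I$ and $\Diag(\frac16,\frac16,\frac23)$, so $\Sigma_t\succeq I/6$.

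For fixed $v\in V_t$ and uniform $v'\in V_t$, the law $\pi_t$ of $\langle v,v'\rangle$ does not depend on $v$. For index differences $0,\pm1,\pm2,3$, the inner products are $1,\frac12,-\frac12,-1$ in $V_2$ and $1,-\frac12,\frac12,-1$ in $V_3$. Therefore
\begin{equation}\label{eq:same}
\pi_2=\pi_3 .
\end{equation}

\begin{lemma}\label{lem:base}
Let $8\le r_0\le R$. There are distinct unit vectors $\theta_1,\dots,\theta_n\in\R^{r_0}$ with the following properties. First, with $\rho_{ij}=\|\theta_i-\theta_j\|/4$,
\begin{equation}\label{eq:base}
\frac1N\sum_{i<j}\rho_{ij}^{-6}\le C,\qquad \frac1N\sum_{i<j}\frac{\langle\theta_i,\theta_j\rangle^2}{\rho_{ij}^2}\le\frac C{r_0}.
\end{equation}
Second, for each $t\le3$, if $v_1,\dots,v_n$ are independent and uniform in $V_t$, then with probability at least $0.99$ the scatter matrix of the points $(\theta_i,v_i)$ dominates $\frac n2\Diag(I_{r_0}/r_0,\ I_t/6)$.
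\end{lemma}

\begin{proof}
Draw the $\theta_i$ independently and uniformly from the sphere. Then $\|\theta_1-\theta_2\|^2/4$ has the beta law with both parameters $(r_0-1)/2$. Its moment of order $-3$ is $\prod_{j=1}^3\frac{2(r_0-1-j)}{r_0-1-2j}\le64$. Also $\E\langle\theta_1,\theta_2\rangle^4\le3/r_0^2$. By the Cauchy--Schwarz and Markov inequalities, each bound in \eqref{eq:base} fails with probability at most $0.1$.

The vectors $w_i=(\sqrt{r_0}\,\theta_i,\Sigma_t^{-1/2}v_i)$ are centered and isotropic, with $\|w_i\|^2\le r_0+6$. So
\[
\E\Big\|\frac1n\sum_iw_iw_i^T-I\Big\|^2\le\frac{(r_0+6)^2}n,\qquad \E\Big\|\frac1n\sum_iw_i\Big\|^2\le\frac{r_0+6}n .
\]
Their scatter matrix thus dominates $\frac n2I$, except with probability $20(r_0+6)^2/n$. By \eqref{eq:conseq} this is at most $10^{-3}$. For each $t$, the conditional failure probability given the $\theta_i$ therefore exceeds $0.01$ with probability at most $0.1$. The five bad events have total probability at most $0.5$, so a suitable choice exists.
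\end{proof}

Fix such vectors. Let $b\le c_\eta\sigma\sqrt n$ and put $h^2=12b/n$. For small $c_\eta$ we have $b\le a$ and $h\le\eta/4$. For $t\le3$, the prior $\Pi_t$ draws
\[
p_i=(\theta_i/4,\ hv_i)\in\R^{r_0+t},\qquad v_1,\dots,v_n\text{ independent and uniform in }V_t .
\]
These points have diameter at most $1$. By Lemma \ref{lem:base} and Assumption \ref{ass}, their scatter matrix dominates $\Diag(aI_{r_0},bI_t)$ with probability at least $0.99$. If $r_0+t\le R$, the instance then lies in $\mathcal M_t(a,b)$ and has dimension $r_0+t$.

The distances are $d_{ij}(\langle v_i,v_j\rangle)$, where $d_{ij}(x)=(\rho_{ij}^2+2h^2(1-x))^{1/2}$. For $x,x'\in[-1,1]$,
\begin{equation}\label{eq:lip}
|d_{ij}(x)-d_{ij}(x')|\le h^2|x-x'|/\rho_{ij}.
\end{equation}
Let $\PP_t$ be the law of the data under $\Pi_t$. Let $\QQ_t$ be their law when each measurement is $d_{ij}(x)+\eta\xi$ with a fresh $x\sim\pi_t$. Define $\QQ_0$ in the same way with $x=0$.

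\begin{proposition}\label{prop:mix}
Let $t\in\{1,2,3\}$.
\begin{enumerate}
\item[(i)] If $mh^4/n\le c_\eta$, then $\TV(\PP_t,\QQ_t)\le0.01$.
\item[(ii)] If $mh^8\le c_\eta$, then $\TV(\QQ_t,\QQ_0)\le0.01$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\TV\le\frac12\sqrt{\chi^2}$, it suffices to bound the chi-squared divergences.

(i) For a pair $i<j$, let $\phi_x$ be the density of $\mathcal N(d_{ij}(x),\eta^2)$, and let $\bar\phi$ be its average over $x\sim\pi_t$. For two independent labelings $v$ and $v'$, put
\[
\psi_{ij}=\int\frac{(\phi_{\langle v_i,v_j\rangle}-\bar\phi)(\phi_{\langle v_i',v_j'\rangle}-\bar\phi)}{\bar\phi},\qquad U=\frac mN\sum_{i<j}\psi_{ij}.
\]
Given the labels, the measurements are independent. Hence
\[
1+\chi^2(\PP_t\,\|\,\QQ_t)=\E\Big(1+\frac1N\sum_{i<j}\psi_{ij}\Big)^m\le\E e^U,
\]
where the bracket is nonnegative because it is an integral of a product of likelihood ratios.

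Averaging $\psi_{ij}$ over $v_i$ alone, or over $v_j$ alone, gives zero. So the $\psi_{ij}$ are centered and pairwise uncorrelated. For $x$ in the support of $\pi_t$ we have $\phi_x\le6\bar\phi$. By the convexity of the squared Hellinger distance and \eqref{eq:lip},
\[
\int\frac{(\phi_x-\bar\phi)^2}{\bar\phi}\le(1+\sqrt6)^2\int\Big(\sqrt{\phi_x}-\sqrt{\bar\phi}\Big)^2\le12\max_{x'}\frac{(d_{ij}(x)-d_{ij}(x'))^2}{4\eta^2}\le\frac{12h^4}{\eta^2\rho_{ij}^2}.
\]
The same bound holds for $|\psi_{ij}|$ by the Cauchy--Schwarz inequality. With \eqref{eq:base}, this gives $\|U\|_{L^2}\le Cmh^4/(n\eta^2)$.

We now use hypercontractivity \cite[Theorem 10.21]{OD}. Suppose that $U$ is a sum of functions of at most two of a family of i.i.d.\ finitely valued variables, whose atoms have mass at least $\lambda$. Then $\|U\|_{L^j}\le(j-1)\lambda^{2/j-1}\|U\|_{L^2}$ for $j\ge2$. For the variables $(v_i,v_i')$ we may take $\lambda=1/36$. Thus
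\[
\E e^U-1\le\sum_{j\ge2}\frac{(36j\|U\|_{L^2})^j}{j!}\le\sum_{j\ge2}\big(36e\|U\|_{L^2}\big)^j,
\]
which is as small as required if $c_\eta$ is small.

(ii) Fix a pair and let $\Delta=d_{ij}(x)-d_{ij}(0)$ with $x\sim\pi_t$. Since $\E x=0$, we have $2d_{ij}(0)\E\Delta+\E\Delta^2=0$. By \eqref{eq:lip}, $\E\Delta^2\le h^4/\rho_{ij}^2$, and so $|\E\Delta|\le h^4/(2\rho_{ij}^3)$. Moreover $|\Delta|\le\sqrt2h\le\eta$. Let $\Delta'$ be an independent copy of $\Delta$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get
\[
\chi^2(\bar\phi\,\|\,\phi_0)=\E e^{\Delta\Delta'/\eta^2}-1\le\frac{(\E\Delta)^2}{\eta^2}+\frac{(\E\Delta^2)^2}{\eta^4}\le\frac{2h^8}{\eta^4\rho_{ij}^6}.
\]
Average over the pair using \eqref{eq:base}, and take the product over the measurements. This gives $\chi^2(\QQ_t\,\|\,\QQ_0)\le\exp(Cmh^8/\eta^4)-1$.
\end{proof}

In the next three examples, $\epsilon>0$ is a sufficiently small constant depending only on $\eta$.

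\medskip
\noindent\textbf{Example 2 (one thin direction or none).} Let $b=\epsilon\sigma\sqrt R$, so that $h^2=12\epsilon\sqrt{R/m}$. Suppose first that $R\ge9$, and take $r_0=R-1$. Since $R\le n$ and $R^2\le m$, both parts of Proposition \ref{prop:mix} apply. Hence $\TV(\PP_1,\QQ_0)\le0.02$.

We compare $\Pi_1$ with the slightly dilated base $p_i=(\frac1{16}+h^2)^{1/2}\theta_i$. By Lemma \ref{lem:base}, this instance has dimension $r_0$ and no thin direction. Its distances are $d_{ij}(\langle\theta_i,\theta_j\rangle)$. By \eqref{eq:lip} and \eqref{eq:base}, the Kullback--Leibler divergence of its data from $\QQ_0$ is at most
\[
\frac{mh^4}{2\eta^2N}\sum_{i<j}\frac{\langle\theta_i,\theta_j\rangle^2}{\rho_{ij}^2}\le\frac{Cmh^4}{\eta^2r_0}\le\frac{C\epsilon^2}{\eta^2}.
\]
By Pinsker's inequality, recovery is impossible for $t=1$.

If $2\le R\le8$, place $\lfloor n/3\rfloor$ points at each of $(\pm\frac12,0)$. Place all the others at $(0,0)$ in one instance and at $(0,h)$ in another. Both have $\lambda_1\ge n/8\ge a$. The first has dimension one, and the second has $\lambda_2\ge nh^2/12=b$. Corresponding distances differ by at most $h^2$, so the divergence is at most $mh^4/(2\eta^2)\le C\epsilon^2/\eta^2$. Recovery is again impossible.

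\medskip
\noindent\textbf{Example 3 (segment or hexagon).} Let $R\ge10$, $r_0=8$ and $b=\epsilon\sqrt{n\sigma}$, so that $h^2=12\epsilon m^{-1/4}$. Then $mh^8=(12\epsilon)^4$, and $mh^4/n\le(12\epsilon)^2$ because $m\le n^2$. By Proposition \ref{prop:mix}, both $\PP_1$ and $\PP_2$ are within $0.02$ of $\QQ_0$. The priors $\Pi_1$ and $\Pi_2$ therefore show that recovery is impossible for $t=2$.

\medskip
\noindent\textbf{Example 4 (hexagon or antiprism).} Let $R\ge11$, $r_0=8$ and $b=\epsilon\sigma\sqrt n$, so that $mh^4/n=(12\epsilon)^2$. Part (ii) of Proposition \ref{prop:mix} need not apply at this scale. However, \eqref{eq:same} gives $\QQ_2=\QQ_3$ exactly, and part (i) yields $\TV(\PP_2,\PP_3)\le0.02$. The priors $\Pi_2$ and $\Pi_3$ show that recovery is impossible for $t\ge3$.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold. Suppose that $t=1$, or that $t=2$ and $R\ge10$, or that $t\ge3$ and $R\ge11$. If $0<b\le c_\eta\beta_t$, then every estimator $\hat r$, whatever its running time, satisfies
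\[
\sup_{\mathcal M_t(a,b)}\Pr(\hat r\ne r)\ge0.4 .
\]
\end{theorem}

\begin{proof}
Each $\beta_t$ is at most twice the larger of its two terms. Examples 2--4 cover the sampling terms. Example 1 covers the outlier terms, except when $t=1$ and $k<9a$. In that case $\beta_1\le10\sigma\sqrt R$, so Example 2 suffices.
\end{proof}

\begin{remark}
A thin direction can be counted without being located. Under $\Pi_1$, changing the sign $v_i$ changes the law of the data by a Kullback--Leibler divergence of at most $\frac{2mh^4}{\eta^2N}\sum_{j\ne i}\rho_{ij}^{-2}$. By \eqref{eq:base}, the average of this over $i$ is at most $Cb^2/(\eta^2n\sigma^2)$. Suppose that $k=0$ and $\sigma\sqrt R\ll b\ll\sigma\sqrt n$. Then Theorem \ref{thm:upper} recovers the dimension. Yet for a typical $i$ the sign $v_i$ cannot be guessed with probability above $\frac12+o(1)$, even if every other coordinate of every point is revealed.
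\end{remark}

\section{Conclusions}\label{sec:conclusions}

At a fixed noise level, Theorems \ref{thm:upper} and \ref{thm:lower} determine how far the dimension guarantee of \cite{ZZD} can be improved. If only the smallest eigenvalue is constrained and $R\ge11$, condition \eqref{eq:old} can be replaced by $\lambda_r\gtrsim n\sqrt{n/m}+\sqrt k$ and by nothing weaker. If only one or two directions are thin, the EDM constraints allow recovery below the spectral order, at the optimal rates $\beta_1$ and $\beta_2$. The hexagon and the antiprism show that this gain stops at two.

Several questions remain. We have not found the sharp dependence on $\eta$ as $\eta\to0$. The lower bounds for $t\ge2$ use an eight-dimensional base so that close pairs are rare. Such pairs are unusually informative under \eqref{eq:model}, and the thresholds for $t\ge2$ may be smaller when $R$ is small. Finally, our estimators use the uniform sampling law and treat the outliers as fixed before sampling. We do not know whether the same rates can be attained under an unknown sampling law, or what the rates are when the outliers are chosen after the sample is seen.

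\end{document}
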